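# An inverse-square law for the Fisher spectrum of noisy overparametrized quantum neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A noiseless Quantum Neural Network (QNN) can move its output state in at most $D$ directions, where $D$ is the dimension of its dynamical Lie algebra. This bound underlies the theory of overparametrization, and noise is known to break it. Here we find the law that replaces it. For every QNN with $M$ parameters, all parameter values, and any noise channels of total error weight $\Lambda$, the $j$-th eigenvalue of the Quantum Fisher Information Matrix (QFIM) is $O(\Lambda MD/j^2)$ once $j\ge 2D$. We then determine the limiting spectrum of deep, randomly initialized free-fermion QNNs, for any pure input, any single-qubit noise, and up to an almost extensive number of errors. It is the spectrum of an explicit kernel that depends on the noise through only two numbers. Under local depolarizing noise the inverse-square law is attained, with an explicit constant. The capacity at resolution $\epsilon$ is then of order $D\sqrt{\Lambda/\epsilon}$, while the saturated rank is exponential in the number of qubits.

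## I. Introduction

Neural networks with many more parameters than they need are often the easiest to train. For QNNs this observation has an algebraic form. Larocca et al. [1] proved that the rank of the QFIM never exceeds the dimension $D$ of the Dynamical Lie Algebra (DLA), and called a QNN overparametrized once this rank has saturated. They observed that spurious local minima disappear at about the same point. The same rank controls standard measures of capacity [2,3].

García-Martín, Larocca and Cerezo [4] asked what remains of this picture on noisy hardware. They found that noise can make null eigenvalues of the QFIM positive, and that strong noise suppresses all eigenvalues. Their simulations showed a *quasi-overparametrized* regime, where a gap separates the old eigenvalues from the new ones, followed by a gapless regime. They left open the analysis of the noisy rank, and of a capacity that counts only eigenvalues above a threshold.

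Later studies have relied mainly on simulations or simplified models. Ref. [5] examined the depths at which training survives noise. Ref. [6] observed that moderate noise flattens the spectrum and named this effect noise-induced equalization. Ref. [7] analyzed model complexity through a surrogate. To our knowledge, the bound $\operatorname{rank}F\le D$ has had no noisy counterpart, and the spectrum has not been determined for any many-qubit overparametrized family under local noise.

In this work we provide both. First, we show that the DLA still controls every noisy QNN, through an inverse-square bound on the eigenvalues (Theorem 1). Second, we compute the limiting spectrum of noisy free-fermion QNNs (Theorem 3). The main obstacle is that the QFIM is a nonlinear function of an exponentially large, non-Gaussian mixed state. We overcome it by proving that the output keeps almost all the Fisher information held by system and environment together (Theorem 2). For this family, the solution accounts for the gap, its closing, and equalization. Third, we show that the inverse-square law is attained down to any inverse-polynomial scale (Theorem 4). Finally, we give a formula for the saturated rank (Theorem 5).

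## II. Framework

### A. Quantum neural networks

A QNN applies $L$ layers to an $n$-qubit state $|\psi\rangle$. Layer $\ell$ is a product of commuting gates $e^{-i\theta_mH_m/2}$, with $m\in I_\ell$ and $\|H_m\|\le1$. It is followed by a parameter-independent noise channel. There are $M$ gates in total, and the output is $\tilde\rho$. We write $U_\ell$ for the noiseless unitary of the first $\ell$ layers, and $\psi=|\psi\rangle\langle\psi|$.

*Random parameters* are independent and uniform on $[0,2\pi)$. Logarithms are in base 2, and $C$ denotes absolute constants.

### B. Dynamical Lie algebra and quantum Fisher information

The DLA $\mathfrak g$ is the real Lie algebra generated by the $iH_m$, and $D=\dim\mathfrak g$. The QFIM is defined by
$$v^TFv=\operatorname{Tr}[\tilde\rho\,O_v^2],\qquad \partial_v\tilde\rho=\tfrac12(O_v\tilde\rho+\tilde\rho\,O_v),\qquad O_v=O_v^\dagger .$$
Its eigenvalues are $\lambda_1\ge\lambda_2\ge\cdots$, padded with zeros. Without noise, $\lambda_j=0$ for $j>D$ [1].

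### C. Quantum noise preliminaries

We say that a channel has *error rate* $\eta\le1$ if it has a Kraus decomposition with $\|\mathbb 1-A_0\|\le\eta$. Then $\|\mathbb 1-A_0^\dagger A_0\|\le2\eta$, and hence
$$\|\mathcal N-\mathrm{id}\|_\diamond\le4\eta. \tag{1}$$
The *error weight* $\Lambda$ is the sum of the rates of all noise channels in the circuit.

*Single-qubit noise* means that one arbitrary channel, possibly non-unital, acts on each qubit after each layer. Local depolarizing noise replaces each qubit by $\mathbb 1/2$ with probability $p$. In that case we may take $\eta=p/2$, so that
$$\Lambda=\nu/2,\qquad \nu:=npL .$$

### D. Purified quantum Fisher information

Replace each channel by its isometry $\sum_rA_r\otimes|r\rangle$, and let $\Psi$ be the final vector of system and environment. Let $\xi_m$ be the vector obtained by inserting $H_m$ next to its gate, so that $\partial_m\Psi=-\frac i2\xi_m$. We use the real inner product $\operatorname{Re}\langle\cdot|\cdot\rangle$ and denote the Gram matrix of the $\xi_m$ by $K$.

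Its entries are two-time correlators. If gate $m$ is not later than gate $m'$, then
$$K_{mm'}=\operatorname{Re}\operatorname{Tr}[H_{m'}\,\mathcal E(H_m\rho_m)], \tag{2}$$
where $\rho_m$ is the state at gate $m$ and $\mathcal E$ is the noisy evolution between the two gates.

Let $\mathcal T=\{iO\Psi\}$, where $O$ ranges over Hermitian operators on the system, and let $\xi_v=\sum_mv_m\xi_m$. We have $\operatorname{Re}\langle iO\Psi|\xi_v\rangle=\operatorname{Tr}[O\,\partial_v\tilde\rho]$. Therefore the projection of $\xi_v$ onto $\mathcal T$ is $iO_v\Psi$, and
$$v^T(K-F)v=\operatorname{dist}(\xi_v,\mathcal T)^2\ge0,\qquad \|\partial_v\tilde\rho\|_1^2\le v^TFv. \tag{3}$$
The inequality $F\le K$ is the purification bound of Refs. [8,9]. Kernels like Eq. (2) are familiar from waveform estimation [10].

## III. Results

### A. Single-qubit toy model

Consider $M$ rotations about $Z$, each followed by a bit flip with small probability $p$. Here $D=1$, and Eq. (2) gives $K_{mm'}=(1-2p)^{|m-m'|}$. For large $M$ this matrix samples the Ornstein–Uhlenbeck kernel $e^{-\gamma|s-t|}$ with $\gamma=2pM$. The eigenvalues of that kernel decay as $2\gamma/(\pi j)^2$.

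The reason is that an error records the state of the circuit at the moment it occurs. The output therefore depends on the whole path through the Lie group, and the eigenvectors of $K$ are the modes of that path.

One qubit cannot store this information, and its true QFIM has rank at most three. We will see that $n$ qubits can.

### B. Arbitrary networks and arbitrary noise

**Theorem 1.** *For any QNN, any noise of error weight $\Lambda$, any parameter values and any integer $k\ge1$,*
$$\sum_{j>kD}\lambda_j\le\frac{8\Lambda M}{k}.$$
*In particular,*
$$\lambda_j\le\frac{64\,\Lambda MD}{j^2}\qquad\text{for all } j\ge2D. \tag{4}$$
*Moreover, $\sqrt{\lambda_j}\ge\sqrt{\lambda_j^{(0)}}-4\Lambda\sqrt M$, where $\lambda_j^{(0)}$ are the noiseless eigenvalues.*

The proof is in Appendix A. At $\Lambda=0$ we recover the rank bound of Ref. [1]. For small $\Lambda$ the theorem establishes quasi-overparametrization for every ansatz. The old eigenvalues survive, while all eigenvalues beyond the $D$-th sum to at most $8\Lambda M$. The Hilbert-space dimension does not appear.

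### C. Discarding the environment

Lower bounds require knowing how much of $K$ is lost with the environment. Suppose that the $H_m$ are Pauli strings. Let $h_\ell$ be the Shannon entropy of a joint measurement of the generators of layer $\ell$, performed on the noisy state entering that layer. The deficit $\Delta_\ell=|I_\ell|-\mathbb E h_\ell$ is small when the circuit anticoncentrates.

**Theorem 2.** *For Pauli generators, single-qubit noise and random parameters,*
$$\mathbb E\|K-F\|_1\le2\sum_{\ell=1}^L(\Delta_\ell+2S_*),\qquad S_*=2\Lambda\log\frac{2enL}{\Lambda}.$$

The proof is in Appendix B. Since $\operatorname{Tr}K=M$, the relative error vanishes when layers have $\Omega(n)$ gates and both $S_*$ and the average deficit are $o(n)$. This allows circuits in which an error-free run is extremely unlikely.

The entropy counting is in the spirit of the hashing argument for random codes [11]. Ref. [12] proves a complementary statement, in which the system is discarded and the emitted radiation is kept.

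### D. Free-fermion networks under single-qubit noise

The *matchgate QNN* has generators $Z_1,\dots,Z_n$ in odd layers and $X_1X_2,\dots,X_{n-1}X_n$ in even layers, with $L$ even. Up to a local change of basis, it is the Ising ansatz of Ref. [4] with open boundaries and independent angles. Its DLA is $\mathfrak{so}(2n)$, so $D=n(2n-1)$. It is the basic example for overparametrization, because small Pauli DLAs are of free-fermion type [13].

Up to a phase, every Pauli string is a product of distinct Majorana operators
$$c_{2i-1}=Z_1\cdots Z_{i-1}X_i,\qquad c_{2i}=Z_1\cdots Z_{i-1}Y_i .$$
The number of factors is its *degree*. Let $P_1,\dots,P_D$ be the strings of degree 2. The input state enters through the $D\times D$ matrix $Q$ defined by
$$(\mathbb 1+Q)_{aa'}=\operatorname{Re}\langle\psi|P_aP_{a'}|\psi\rangle .$$
It has zero diagonal and satisfies $Q\ge-\mathbb 1$.

Let the noise after every layer be $\mathcal N=\bigotimes_i\mathcal N^{(i)}$. It enters through two numbers,
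$$\gamma_d=L\sum_{i=1}^n\mathbb E_O\Big(1-2^{-n}\operatorname{Tr}[O\,\mathcal N^{(i)}(O)]\Big),\qquad d=2,4,$$
where $O$ is a uniformly random string of degree $d$. Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of the integral operator on $L^2([0,1];\mathbb R^D)$ with kernel
$$\kappa(s,t)=e^{-\gamma_2|s-t|}\Big(\mathbb 1+e^{-\gamma_4\min(s,t)}\,Q\Big). \tag{5}$$
This operator is positive and has trace $D$ (Appendix C). We can now state our main result.

**Theorem 3.** *Consider the matchgate QNN on $n\ge5$ qubits with random parameters, any pure input, and any single-qubit channels $\mathcal N^{(i)}$. Then*
$$\mathbb E\sum_{j\ge1}\left|\frac{\lambda_j}M-\frac{\mu_j}D\right|\le C\left[\frac{(1+\Lambda)\log L}{n}+\left(\frac{(1+\Lambda)\,n^7}{L}\right)^{1/4}\right]. \tag{6}$$

The proof is in Appendix D. Since $\sum_j\mu_j/D=1$, this is a relative error. It vanishes at any polynomial depth $L\ge n^8$ whenever $\Lambda=o(n/\log n)$.

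For identical channels, put $z=\frac12\operatorname{Tr}[Z\mathcal N^{(i)}(Z)]$. A string of degree $d$ has at most $d$ letters $X$ or $Y$. Its $Z$ letters fill alternate gaps between its Majorana positions, and each gap has mean length $n/(d+1)+O(1)$. Hence
$$\gamma_2=\tfrac13nL(1-z)+O(\Lambda/n),\qquad\gamma_4=\tfrac25nL(1-z)+O(\Lambda/n). \tag{7}$$
Amplitude damping and depolarization of equal probability therefore give the same limit. Pure $Z$ dephasing has $z=1$, and it leaves the limiting spectrum unchanged for all $\Lambda=o(n/\log L)$.

### E. Local depolarizing noise

Here $\gamma_2\simeq\nu/3$ and $\gamma_4\simeq2\nu/5$. Appendix C extracts two regimes from Eq. (5).

*Fixed $\nu$.* For the input $|0\rangle^{\otimes n}$, all but $o(D)$ of the eigenvalues of order $M/D$ lie on a staircase with steps of width $D/2$. When $\nu\ll1$, the top step has height $(2-O(\nu))M/D$ and the next has height $\Theta(\nu)M/D$. Thus the gap is of order $1/\nu$, independently of $n$.

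*The range $1\ll\nu\ll n/\log L$.* The gap is closed and the input is forgotten. In the sense of Eq. (6), with an additional error $O(1/\nu)$,
$$\lambda_j\simeq\frac MD\,\frac{2\gamma_2}{\gamma_2^2+\pi^2j^2/D^2}. \tag{8}$$

In both regimes $\operatorname{Tr}F=(1-o(1))M$, although an error-free run has probability only about $e^{-3\nu/4}$. Noise spreads the Fisher information over more directions long before it destroys it. This proves, for this family, the equalization observed in Ref. [6].

The first error term in Eq. (6) hides the far tail of the spectrum. A finer argument reaches it.

**Theorem 4.** *Consider the matchgate QNN with input $|0\rangle^{\otimes n}$, random parameters, and local depolarizing noise with $\nu>0$ fixed. Let $n\to\infty$ with $\log L=o(n)$. If $j/D\to\infty$ and $j/D=o\big((L/n^7)^{1/4}\big)$, then in probability*
$$\lambda_j=(1+o(1))\,a(\nu)^2\,\frac{\nu MD}{j^2},$$
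*where*
$$a(\nu)=\frac1{\pi\sqrt6}\int_0^1\sum_\pm\sqrt{1\pm\tfrac25e^{-2\nu s/5}}\;ds\ \in(0.254,\,0.260).$$

The proof is in Appendix E. Since $\Lambda=\nu/2$, Eq. (4) is optimal up to its constant.

Finally, we turn to the exact rank. Let $\mathcal W$ be the superoperator that multiplies each Pauli string by its weight. Decompose $-\frac i2[H_m,\cdot\,]=\sum_r\mathcal H_{m,r}$, where $\mathcal H_{m,r}$ changes the weight by $r$. Let $\mathfrak l$ be the real Lie algebra generated by all the $\mathcal H_{m,r}$. Related algebras appear in open-system control [14] and in Ref. [6].

**Theorem 5.** *Consider a QNN whose sequence of generators is periodic, under local depolarizing noise with any $p\in(0,1)$. The maximum rank of $F$ over all depths and parameter values is $R=\dim(\mathfrak l\psi)$. For the matchgate QNN and any pure input, $R\ge2^n/(6n)-2$.*

The proof is in Appendix F. In the sense of rank saturation, arbitrarily weak noise therefore makes efficient overparametrization of this QNN impossible.

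## IV. Implications to capacity measures

Following Ref. [4], we count eigenvalues above a threshold. Their natural unit is $M/D$, so we define
$$D^{(\epsilon)}=\#\{j:\lambda_j>\epsilon M/D\}.$$
For every noisy QNN and all parameter values, Theorem 1 gives
$$D^{(\epsilon)}\le D\max\big\{2,\;8\sqrt{\Lambda/\epsilon}\big\}.$$
In the setting of Theorem 4, if $\epsilon\to0$ and $\epsilon^2L/n^7\to\infty$, then in probability
$$D^{(\epsilon)}=(a(\nu)+o(1))\,D\sqrt{\nu/\epsilon}.$$
The thresholded capacity is thus still proportional to the DLA dimension, with a factor given by the square root of the number of errors.

At stronger noise the capacity turns over. Consider the regime of Eq. (8), with vanishing error and with $x=\epsilon\nu/3$ fixed. Convergence in $L^1$ of the monotone rescaled spectra implies convergence of their level sets, so
$$D^{(\epsilon)}=\frac D{\pi\epsilon}\Big(\sqrt{\max\{0,\,x(2-x)\}}+o(1)\Big).$$
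To leading order, the capacity peaks at $p=3/(\epsilon nL)$ and vanishes at twice that value.

## V. Conclusions

We have shown that the noiseless bound $\operatorname{rank}F\le D$ becomes an inverse-square law under noise, and that free-fermion QNNs attain this law. For these networks, a single kernel describes both the quasi-overparametrized regime and the gapless one.

Theorems 3 and 4 concern random, independent angles. We have not optimized their depth requirement, and they do not cover $\Lambda\gtrsim n/\log L$. Also, the QFIM describes the best possible measurement, and a fixed loss function may see much less. For instance, Lemma 3 shows that the signal of a degree-2 observable decays as $e^{-\gamma_2}$. We make no claim about local minima. Finding efficient measurements that access the new directions is a natural next problem.

## Appendix A: Proof of Theorem 1

Group the layers into at most $k$ consecutive blocks, according to which of $k$ equal subintervals of $[0,\Lambda]$ contains the error weight preceding the layer. The noise between the first and last layers of a block then has weight at most $\Lambda/k$.

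For a gate $m$, consider the part of the circuit from just after the first unitary layer of its block to just after its own unitary layer. Let $V$ be the purified isometry of this part and $U$ its noiseless unitary. Define $\hat\xi_m$ by inserting $U^\dagger H_mU$ at the start of this part. Since $iU^\dagger H_mU\in\mathfrak g$, the vectors $\hat\xi_m$ of one block span a real space of dimension at most $D$.

Let $A=\langle0\cdots0|V$ be the product of the gates and the operators $A_0$. Its factors are contractions, so telescoping gives $\|U-A\|\le\Lambda/k$. Hence
$$\big\|V-U\otimes|0\cdots0\rangle\big\|^2=\|2\cdot\mathbb 1-U^\dagger A-A^\dagger U\|\le2\Lambda/k,$$
and
$$\|\xi_m-\hat\xi_m\|^2\le\|H_mV-VU^\dagger H_mU\|^2\le8\Lambda/k. \tag{A1}$$
The $\hat\xi_m$ span at most $kD$ dimensions in total. The Eckart–Young theorem gives $\sum_{j>kD}\lambda_j(K)\le8\Lambda M/k$, and $F\le K$ proves the first claim.

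For $j\ge2D$, take $k=\lfloor j/2D\rfloor\ge j/4D$. The tail sum contains at least $j/2$ terms that are at least $\lambda_j$, which gives Eq. (4).

Finally, let $\rho$ be the noiseless output and $F^{(0)}$ its QFIM. Eq. (1) and telescoping give $\|\partial_m\tilde\rho-\partial_m\rho\|_1\le4\Lambda$. Since $\rho$ is pure, $\|\partial_v\rho\|_1^2=v^TF^{(0)}v$. For unit $v$, Eq. (3) then gives
$$\sqrt{v^TFv}\ge\sqrt{v^TF^{(0)}v}-4\Lambda\sqrt M.$$
The min-max principle finishes the proof. ∎

## Appendix B: Proof of Theorem 2

Suppose that the final state of the environment has entropy at most $S_0$, for all parameter values and all mixtures over them. We first show that
$$\sum_{m\in I_\ell}\big(1-\mathbb E\|\partial_m\tilde\rho\|_1\big)\le\Delta_\ell+2S_0. \tag{B1}$$

Fix the parameters, and add $\pi x_m$ to $\theta_m$ for $m\in I_\ell$, where the $x_m$ are independent uniform bits. Up to a phase, this inserts $\prod_mH_m^{x_m}$. Averaging over $x$ dephases the purified state in the joint eigenspaces of these generators. The rest of the circuit is an isometry, so the averaged final state of system and environment has entropy $h_\ell$.

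By subadditivity, the averaged output has entropy at least $h_\ell-S_0$. For each $x$, the output has the same entropy as the environment, which is at most $S_0$. Writing $\mathsf S$ for the output system, we get
$$h_\ell-2S_0\le I(x:\mathsf S)=\sum_mI(x_m:\mathsf S\,|\,x_{<m})\le\sum_mI(x_m:\mathsf S\,|\,x_{\neq m}).$$
The last step uses independence of the bits and data processing.

The Holevo information of two equiprobable states, in bits, is at most their trace distance [15]. For a Pauli generator,
$$\tfrac12\big[\tilde\rho(\theta_m+\pi)-\tilde\rho(\theta_m)\big]=\partial_m\tilde\rho(\theta_m+\pi/2). \tag{B2}$$
The distribution of the parameters is invariant under shifts. Thus the $m$-th conditional information has expectation at most $\mathbb E\|\partial_m\tilde\rho\|_1$, which proves Eq. (B1).

For single-qubit noise, each of the $nL$ environment registers can be taken five-dimensional. It lies outside $|0\rangle$ with probability at most $2\eta$. Its entropy is therefore at most $f(2\eta)$, where $f(y)=y\log(4e/y)$ is increasing and concave on $[0,4]$. Subadditivity and concavity allow us to take $S_0=nL\,f(2\Lambda/nL)=S_*$.

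Finally, $K-F\ge0$ and $K_{mm}=1$. By Eq. (3),
$$\|K-F\|_1=\sum_m(1-F_{mm})\le2\sum_m\big(1-\|\partial_m\tilde\rho\|_1\big).$$
Summing Eq. (B1) over layers completes the proof. ∎

## Appendix C: The limiting kernel

**Positivity.** The summand defining $\gamma_d$ is twice the probability that an error of the Pauli-twirled channel anticommutes with $O$. A uniform string of degree 4 is a product of two strings of degree 2, each uniformly distributed. A union bound and Eq. (1) give
$$0\le\gamma_4\le2\gamma_2,\qquad\gamma_d\le4\Lambda .$$
Diagonalizing $Q$ splits $\kappa$ into scalar kernels, one for each eigenvalue $q\ge-1$:
$$\kappa_q(s,t)=e^{-\gamma_2(s+t)}\Big[1+q+\int_0^{\min(s,t)}e^{2\gamma_2u}\,w_q(u)\,du\Big],$$
$$w_q(u)=2\gamma_2+q(2\gamma_2-\gamma_4)e^{-\gamma_4u}\ge\gamma_4 .$$
So $\kappa_q$ is the sum of a positive operator of rank at most one and $Jw_qJ^*$, where $(Jf)(s)=\int_0^se^{-\gamma_2(s-u)}f(u)\,du$. Hence $\kappa\ge0$. Its trace is $D$ because $\operatorname{Tr}Q=0$.

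**The input $|0\rangle^{\otimes n}$.** The $n$ strings $Z_i$ fix this state. For each pair of sites, the four strings ending there map it to $\pm u,\pm u,\pm iu,\pm iu$, where $u$ is the basis vector with these two qubits flipped. Thus $Q$ has eigenvalue $1$ with multiplicity $n^2-n$, eigenvalue $-1$ with multiplicity $n^2-1$, and the simple eigenvalue $n-1$. This gives the staircase. Its form at small $\nu$ follows from $\kappa_1=2+O(\nu)$ and $\kappa_{-1}=\gamma_4\min(s,t)+O(\nu^2)$.

**The tail.** The nonzero eigenvalues $\mu$ of $Jw_qJ^*$ are those of the Sturm–Liouville problem
$$-y''+\gamma_2^2\,y=\mu^{-1}w_q\,y,\qquad y'(0)=\gamma_2\,y(0),\quad y(1)=0.$$
By Weyl's formula [16], the number of them above $\epsilon$ is asymptotic to $(\pi\sqrt\epsilon)^{-1}\int_0^1\sqrt{w_q}$ as $\epsilon\to0$.

In the setting of Theorem 4, $w_{\pm1}(u)$ converges uniformly to $\frac23\nu\big(1\pm\frac25e^{-2\nu u/5}\big)$. The Rayleigh quotient of the problem is monotone in $w_q$ and in $\gamma_2$, so the asymptotics hold jointly as $n\to\infty$ and $\epsilon\to0$. The eigenvalue $q=n-1$ contributes only $O(\sqrt{n/\epsilon})$ to the count. The total count is therefore $(a(\nu)+o(1))D\sqrt{\nu/\epsilon}$. Equivalently,
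$$\mu_j=(1+o(1))\,a(\nu)^2\,\nu D^2/j^2\qquad\text{as } n\to\infty,\ j/D\to\infty. \tag{C1}$$

**Large $\nu$.** The kernel $e^{-\gamma_2|s-t|-\gamma_4\min(s,t)}$ is positive because $\gamma_4\le2\gamma_2$, and its trace is at most $1/\gamma_4$. Also $\|Q\|_1\le2D$. So deleting $Q$ changes $\kappa/D$ by at most $2/\gamma_4$ in trace norm.

The remaining kernel $\kappa_0$ is $2\gamma_2$ times the inverse of $-\partial^2+\gamma_2^2$ with Robin boundary conditions. Its eigenvalues are $2\gamma_2/(\gamma_2^2+\omega_r^2)$, where $(r-1)\pi\le\omega_r\le r\pi$. Replacing $\omega_{\lceil j/D\rceil}$ by $\pi j/D$ costs at most $2/\gamma_2$ in Eq. (6), by telescoping. This proves Eq. (8).

## Appendix D: Proof of Theorem 3

The left side of Eq. (6) is at most 2. We may therefore assume
$$1+\Lambda\le n,\qquad(1+\Lambda)n^7\le L\le2^n. \tag{D1}$$

Matchgate unitaries rotate the Majorana operators by elements of $SO(2n)$ [17]. They act on the span $\mathcal B_d$ of the degree-$d$ strings as the $d$-th exterior power. Our gates are rotations in neighboring coordinate planes. Mixing and anticoncentration of such circuits are studied in Refs. [18,19]. We prove the simple versions that we need.

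**Lemma 1.** *For each constant $c$ there is an integer $C_0$ such that the following holds with $\tau=C_0n^3$. Let $V$ be the noiseless unitary of at least $\tau$ consecutive random layers. Let $f$ be a quadratic form, with coefficients of modulus at most $2^{cn}$, in the Pauli-basis matrix entries of $V\cdot V^\dagger$. Then $\mathbb Ef$ is within $4^{-n}$ of its Haar average over the matchgate group.*

*Proof.* Let $\pi$ be the tensor square of the action on Hermitian operators, restricted to the orthogonal complement of its invariant vectors. Even and odd layers are Haar-random elements of two tori, so their averages are orthogonal projectors $\Pi_0$ and $\Pi_1$.

Triangular Givens elimination [20] writes any $g\in SO(2n)$ as a product of at most $4n-3$ alternating layers. For a unit vector $v=\Pi_0v$, the triangle inequality then gives $\|\pi(g)v-v\|\le4n\|v-\Pi_1v\|$. The Haar average of $\|\pi(g)v-v\|^2$ is 2. Hence $\|\Pi_1\Pi_0\|^2\le1-1/(8n^2)$.

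A product of at least $\tau$ alternating projectors thus has norm at most $e^{-(\tau-1)/16n^2}$. Since $f$ has at most $2^{8n}$ monomials, the claim follows. ∎

All quadratic forms below have coefficients $2^{O(n)}$, and we fix $C_0$ accordingly.

**Lemma 2.** *Apply at least $\tau$ noiseless random layers to any state, and measure the generators of layer $\ell$. The expected entropy of the outcome is at least $|I_\ell|-\log(8n)$.*

*Proof.* For a basis state $|y\rangle$, the vector $|y\rangle^{\otimes2}$ is a highest-weight vector of weight $(1,\dots,1,\pm1)$ for a suitable choice of positive roots. It generates an irreducible representation of dimension $\frac12\binom{2n}n\ge4^n/4n$. By Schur's lemma, the Haar average of $(U^\dagger|y\rangle\langle y|U)^{\otimes2}$ has norm at most $4n\,4^{-n}$.

So the Haar-averaged collision probability for $Z_1,\dots,Z_n$ is at most $4n\,2^{-n}$. The even-layer generators are conjugate under the group to $Z_1,\dots,Z_{n-1}$, and dropping one bit at most doubles the collision probability. By Lemma 1, the expected collision probability is at most $8n\,2^{-|I_\ell|}$ in both cases. Shannon entropy dominates collision entropy, and Jensen's inequality concludes the proof. ∎

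We also use an elementary summation bound. Let $Y_u$ be vectors determined by the layers up to $u$, with $\|Y_u\|\le y$. Suppose that, except for the first $\tau$ of them, their conditional means given the layers up to $u-\tau$ have norm at most $y'$. After subtracting these means, terms at least $\tau$ apart are orthogonal. A sum of $t$ consecutive terms therefore has root-mean-square (rms) norm at most
$$Cy\sqrt{t\tau}+ty'. \tag{D2}$$

Write $\mathcal U_u=U_u\cdot U_u^\dagger$ and $\mathcal N_u=\mathcal U_u^{-1}\mathcal N\,\mathcal U_u$. Let $\Phi_{\ell,\ell'}=\mathcal N_{\ell'-1}\cdots\mathcal N_\ell$.

**Lemma 3.** *Let $\sigma$ be an operator determined by the layers up to $\ell$, with $\|\sigma\|_1\le1$. Let $O$ be a string of degree $d\in\{2,4\}$, and let $\ell'\ge\ell$. Then*
$$\operatorname{Tr}[O\,\Phi_{\ell,\ell'}(\sigma)]=e^{-\gamma_d(\ell'-\ell)/L}\operatorname{Tr}[O\sigma]$$
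*up to an rms error $C\Lambda\sqrt{\tau/L}$.*

*Proof.* Put $\delta=\Lambda/L$ and $\mathcal L=\sum_i(\mathcal N^{(i)}-\mathrm{id})$. By Eq. (1), $\|\mathcal L\|_\diamond\le4\delta$ and $\mathcal N=\mathrm{id}+\mathcal L+O(\delta^2)$.

Since $d<n$, the module $\mathcal B_d$ is absolutely irreducible, and its only other copy in operator space is $Z^{\otimes n}\mathcal B_d$. The Haar twirl of $\mathcal L^\dagger$ therefore maps $O$ to $\alpha O+\beta Z^{\otimes n}O$. Taking traces over $\mathcal B_d$ gives $\alpha=-\gamma_d/L$. It also gives $\beta=0$, because a single-qubit map cannot change all $n$ letters of a string.

Let $\sigma_u=\Phi_{\ell,u}(\sigma)$ and $Y_u=\operatorname{Tr}[O\sigma_{u+1}]-e^{-\gamma_d/L}\operatorname{Tr}[O\sigma_u]$. Then $|Y_u|\le C\delta$. For $u\ge\ell+\tau$ we have $\|\sigma_u-\sigma_{u-\tau}\|_1\le4\tau\delta$, so
$$Y_u=\operatorname{Tr}\big[O\,(\mathcal U_u^{-1}\mathcal L\,\mathcal U_u+\gamma_d/L)(\sigma_{u-\tau})\big]+O(\tau\delta^2).$$
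By Lemma 1 and the twirl just computed, the conditional mean of $Y_u$ is at most $C\delta(4^{-n}+\tau\delta)$ in modulus.

The error in the lemma is a sum of the $Y_u$ with deterministic weights in $[0,1]$. Eq. (D2) bounds it by $C\Lambda\big(\sqrt{\tau/L}+4^{-n}+\Lambda\tau/L\big)$. By Eq. (D1), the first term dominates. ∎

**Proof of the theorem.** Let $\mathsf d(A,B)=\sum_j|\lambda_j(A)-\lambda_j(B)|$. We use Lidskii's inequality $\mathsf d(A,B)\le\|A-B\|_1$ [21], together with
$$\|X^TX-Y^TY\|_1\le\|X-Y\|_2\,(\|X\|_2+\|Y\|_2), \tag{D3}$$
where $\|\cdot\|_2$ is the Hilbert–Schmidt norm.

*Step 1: from $F$ to $K$.* For $\ell>\tau$, removing the noise from the preceding $\tau$ layers changes the state by at most $4\tau\Lambda/L$ in trace norm. Lemma 2 and Fannes' inequality give $\Delta_\ell\le\log(16n)+2n\tau\Lambda/L$. For $\ell\le\tau$ we use $\Delta_\ell\le n$. Theorem 2 yields
$$\frac{\mathbb E\|K-F\|_1}{M}\le C(1+\Lambda)\Big(\frac{\log L}n+\frac\tau L\Big),$$
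which is within the claimed bound. It remains to prove that, under Eq. (D1),
$$\mathbb E\,\mathsf d(K/M,\kappa/D)\le C\big((1+\Lambda)n^7/L\big)^{1/4}. \tag{D4}$$

*Step 2: blocks.* Take $k=\lceil\sqrt{(1+\Lambda)L/n^7}\,\rceil$. Block $b$ consists of the layers with $(b-1)/k\le(\ell-1)/L<b/k$, and it has $M/k+O(n)$ gates. Let $\ell_b$ be its first layer and $s_b=(\ell_b-1)/L$. Let $\hat K$ be the Gram matrix of the unit vectors $\hat\xi_m$ of Appendix A. By Eqs. (A1) and (D3),
$$\mathsf d(K/M,\hat K/M)\le C\sqrt{\Lambda/k}.$$

*Step 3: equidistribution in the DLA.* For $m\in I_\ell$, write $U_\ell^\dagger H_mU_\ell=\sum_ax_{m,a}P_a$, where $x_m\in\mathbb R^D$ is a unit vector. Then $\hat\xi_m=\sum_ax_{m,a}\zeta_{b,a}$, where the unit vector $\zeta_{b,a}$ is obtained by inserting $U_{\ell_b}P_aU_{\ell_b}^\dagger$ after unitary layer $\ell_b$. Let $G$ be the Gram matrix of the $\zeta_{b,a}$, and put
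$$\Gamma=\bigoplus_b\Gamma_b,\qquad\Gamma_b=\frac{kD}M\sum_{m\in b}x_mx_m^T.$$
The matrices $\hat K/M$ and $G^{1/2}\Gamma G^{1/2}/kD$ have the same nonzero spectrum.

The Haar average of $x_mx_m^T$ is $\mathbb 1/D$. Apply Eq. (D2) to $Y_\ell=\sum_{m\in I_\ell}(x_mx_m^T-\mathbb 1/D)$, with $y=n$ and $y'=nD4^{-n}$ from Lemma 1. This gives $\mathbb E\|\Gamma_b-\mathbb 1\|\le CD\sqrt{k\tau/L}$. Each diagonal block of $G$ has trace $D$, so
$$\mathbb E\,\mathsf d(\hat K/M,\,G/kD)\le\frac1k\sum_b\mathbb E\|\Gamma_b-\mathbb 1\|\le CD\sqrt{k\tau/L}.$$

*Step 4: averaging the noise.* For $b\le b'$,
$$G_{ba,b'a'}=\operatorname{Re}\operatorname{Tr}\Big[P_{a'}\,\Phi_{\ell_b,\ell_{b'}}\big(P_a\,\Phi_{1,\ell_b}(\psi)\big)\Big].$$
Lemma 3 with $d=2$ replaces this by
$$e^{-\gamma_2(s_{b'}-s_b)}\operatorname{Tr}\big[\tfrac12\{P_a,P_{a'}\}\,\Phi_{1,\ell_b}(\psi)\big].$$
The operator $\frac12\{P_a,P_{a'}\}$ is the identity, zero, or a signed string of degree 4. Lemma 3 with $d=4$ then gives $\bar G_{ba,b'a'}:=\kappa(s_b,s_{b'})_{aa'}$, with total rms error $C\Lambda\sqrt{\tau/L}$. Using $\|\cdot\|_1\le\sqrt{kD}\,\|\cdot\|_2$, we obtain
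$$\mathbb E\,\mathsf d(G/kD,\,\bar G/kD)\le C\Lambda\sqrt{kD\tau/L}.$$

*Step 5: continuum limit.* By positivity, $\kappa(s,t)_{aa'}=\langle z_a(s),z_{a'}(t)\rangle$ for unit vectors $z_a(s)$ in a real Hilbert space. Since $Q$ has zero diagonal, $\|z_a(s)-z_a(t)\|^2\le2\gamma_2|s-t|$. Replacing $z_a(s)$ by $z_a(s_b)$ on the $b$-th interval gives an operator with the nonzero spectrum of $\bar G/k$. By Eq. (D3),
$$\mathsf d(\bar G/kD,\,\kappa/D)\le C\sqrt{\Lambda/k}.$$

Since $\Lambda\le n$, the errors of Steps 2–5 sum to at most $C\big(\sqrt{\Lambda/k}+\sqrt{kn^7/L}\big)$. Our choice of $k$ gives Eq. (D4). ∎

## Appendix E: Proof of Theorem 4

Implied constants in this appendix may depend on $\nu$.

By Eq. (D4), $\mathsf d(K/M,\kappa/D)=o(D/j)$ in probability. Fix a small $\alpha>0$ and sum Eq. (C1) over the windows $[(1-\alpha)j,j]$ and $[j,(1+\alpha)j]$. Each sum of $\mu_i/D$ is of order $\alpha D/j$, so it dominates the error. Monotonicity of the eigenvalues, followed by $\alpha\to0$, proves the theorem with $K$ in place of $F$. Since $F\le K$, only the lower bound remains.

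Use the blocks of Appendix D, now with $k=\lceil\alpha j/D\rceil$. Then $k\to\infty$ and $\tau=o(L/k)$. Let $\Pi=\bigoplus_b\Pi_b$ project onto the vectors $v$ with $\sum_{m\in b}v_mx_m=0$ in every block. Its corank is at most $kD$.

**Lemma 4.** $\mathbb E\operatorname{Tr}[\Pi(K-F)]=o(M/k)$.

Given the lemma, Cauchy interlacing and Weyl's inequality yield
$$\lambda_j(F)\ge\lambda_j(\Pi F\Pi)\ge\lambda_{j+2kD}(K)-\frac{\operatorname{Tr}[\Pi(K-F)]}{kD}.$$
The last term is $o(MD/j^2)$ in probability, and $j+2kD\le(1+3\alpha)j$ for large $n$. Letting $\alpha\to0$ proves the theorem.

*Proof of Lemma 4.* The environment records a pattern $e$ of Pauli errors, so $\Psi=\sum_e\sqrt{\Pr(e)}\,|\psi_e\rangle|e\rangle$. Fix a block $b$ and $\beta\in(0,1/4)$. Divide the patterns into three classes.

- $\mathcal A$: the block contains exactly one error. It is an $X$ or $Y$ on a qubit in $[\beta n,(1-\beta)n]$, with at least $\tau$ layers of the block on each side.
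- $\mathcal Z$: the block contains no error, or exactly one error, which is a $Z$.
- $\mathcal R$: all other patterns.

Then $\Pr(\mathcal A)=O(1/k)$ and $\Pr(\mathcal R)=(O(\beta)+o(1))/k$. We write $1_{\mathcal A}$ for the environment projector onto $\mathcal A$, and similarly for other sets.

If $v=\Pi_bv$, then $\sum_mv_m\hat\xi_m=0$. Therefore $\xi_v=\sum_mv_m\chi_m$, where
$$\chi_m=1_{\mathcal A}\,\xi_m+1_{\mathcal A^c}(\xi_m-\hat\xi_m).$$
By Eq. (3), $\operatorname{Tr}[\Pi_b(K-F)]\le\sum_{m\in b}\operatorname{dist}(\chi_m,\mathcal T)^2$. Let $\rho_{\mathcal A}$ be the output conditioned on $\mathcal A$. For Hermitian $O$ with $\|O\|\le1$,
$$\begin{aligned}\|\chi_m-iO\Psi\|^2\le{}&2\Pr(\mathcal A)\big(1-\operatorname{Tr}[O\,\partial_m\rho_{\mathcal A}]\big)+2\|1_{\mathcal Z}(\xi_m-\hat\xi_m)\|^2\\&+2\|1_{\mathcal Z}\,O\Psi\|^2+9\Pr(\mathcal R).\end{aligned}$$
We choose $O$ for each $m$ so that the first three terms have expectation $o(1/k)$ on average over the gates. Summing over gates and letting $\beta\to0$ then proves the lemma.

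*First term.* The proof of Eq. (B1) applies to $\rho_{\mathcal A}$: prepare the conditioned environment at the start, and let it control the errors. We may take for $S_0$ the Shannon entropy of the conditioned pattern, which is $O(\log L)=o(n)$.

For a fixed pattern, commuting the errors to the input only flips the signs of some angles. Lemma 2 and concavity of the entropy thus give $\Delta_\ell\le\log(8n)$ for $\ell>\tau$. Hence $\mathbb E\|\partial_m\rho_{\mathcal A}\|_1=1-o(1)$ on average over $m$.

Let $\mathcal A'\subset\mathcal A$ consist of the patterns with at most $r=\lceil\sqrt{n/\log L}\,\rceil$ errors in total. Then $\Pr(\mathcal A'|\mathcal A)=1-o(1)$ and $|\mathcal A'|\le N:=(4nL)^r=2^{o(n)}$. The operator
$$T=\sum_{e\in\mathcal A'}\Pr(e|\mathcal A)\,\partial_m|\psi_e\rangle\langle\psi_e|$$
has rank at most $2N$, and $\|T-\partial_m\rho_{\mathcal A}\|_1=o(1)$.

Let $O$ equal $\operatorname{sign}T$ on the eigenspaces whose eigenvalues exceed $N^{-2}$ in modulus, and zero elsewhere. Then $\operatorname{Tr}[OT]\ge\|T\|_1-2/N$. So $\operatorname{Tr}[O\,\partial_m\rho_{\mathcal A}]\ge\|\partial_m\rho_{\mathcal A}\|_1-o(1)$, which bounds the first term.

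*Second term.* A pattern in $\mathcal Z$ contributes only if an error $Z_i$ precedes gate $m$ within the block. This has probability $O(1/k)$. The error is fewer than $\tau$ layers from the gate with probability $O(\tau/L)=o(1/k)$.

In the other cases, the normalized contribution is at most $\|[Z_i,V^\dagger H_mV]\|^2$, where $V$ consists of at least $\tau$ layers. Here $V^\dagger H_mV=-i\,c(g)c(g')$, with $c(g)=\sum_ag_ac_a$ and with $g,g'$ two rows of the corresponding rotation. We have $\|[Z_i,c(g)]\|^2=4(g_{2i-1}^2+g_{2i}^2)$, which has mean $O(1/n)$ by Lemma 1. The same holds for $g'$. So the second term has mean $o(1/k)$.

*Third term.* By Eq. (B2), $T=\frac12(\rho_+-\rho_-)$. Here $\rho_\pm$ are subnormalized mixtures of the states $|\psi_e^\pm\rangle$, $e\in\mathcal A'$, in which $\theta_m$ is shifted by $\pm\pi/2$. Hence
$$O^2\le N^4T^2\le\tfrac12N^4(\rho_++\rho_-).$$
Both $N$ and $k$ are $2^{o(n)}$. It therefore suffices to show, for fixed $\beta$ and uniformly in $e\in\mathcal A$ and $e'\in\mathcal Z$, that
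$$\mathbb E|\langle\psi_{e'}|\psi_e^\pm\rangle|^2\le2^{-\Omega(n)}. \tag{E1}$$

Let $P$ be the error of $e$ in the block. Let $V_1$ and $V_2$ be the noiseless parts of the block before and after it. Commute the shift $(\mathbb 1\mp iH_m)/\sqrt2$, and the possible $Z$ error of $e'$, to the start of the block. Each becomes a combination of $\mathbb 1,P_1,\dots,P_D$ with coefficients of modulus at most 1. The overlap is thus bounded by a sum of $(D+1)^2$ terms
$$|\langle\phi'|V_1^\dagger V_2^\dagger\,W\,V_2PV_1|\phi\rangle|.$$
The unit vectors $\phi,\phi'$ and the unitary $W$ depend only on layers outside the block. Moreover, $\phi$ is a matchgate unitary applied to a basis state.

By Lemma 1, replacing $V_1$ and $V_2$ by Haar-random elements changes the mean square of such a term by at most $2\cdot4^{-n}$. After this replacement, $V_2V_1$ is independent of $V_1$. Conditioning on it leaves $\mathbb E|\langle\phi''|V_1^\dagger PV_1|\phi\rangle|^2$ for a fixed unit vector $\phi''$.

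An $X$ or $Y$ error on qubit $i$ has degree $d=2i-1$. Signed permutations act transitively, up to sign, on the strings of this degree. By Haar invariance we may thus take $P$ to be uniform among them. Let $\mathcal M$ be the channel that applies this random string. It commutes with matchgate unitaries, since they act orthogonally on $\mathcal B_d$. The mean square is therefore at most $\|\mathcal M(|y\rangle\langle y|)\|$ for a basis state $y$. This is the largest probability of any pattern of bit flips.

A qubit flips when exactly one of its two Majorana operators is present. Suppose that each operator is included independently with probability $u=d/2n$. Then every flip pattern has probability at most $(1-2u(1-u))^n$, and the degree equals $d$ with probability at least $1/(2n+1)$. Thus
$$\|\mathcal M(|y\rangle\langle y|)\|\le(2n+1)\big(1-2u(1-u)\big)^n.$$
Since $\beta/2\le u\le1-\beta$ for large $n$, Eq. (E1) follows. ∎

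## Appendix F: Proof of Theorem 5

The output has full rank, so $\operatorname{rank}F$ equals the rank of the Jacobian of $\theta\mapsto\tilde\rho$. The noise is the invertible map $\mathcal N=(1-p)^{\mathcal W}$, and
$$\mathcal N^{-1}\mathcal H_{m,r}\,\mathcal N=(1-p)^{-r}\,\mathcal H_{m,r}.$$
Thus the noise normalizes $\mathfrak l$, and so do the gates. It follows that $\partial_m\tilde\rho\in\mathfrak l\tilde\rho$ and $\dim(\mathfrak l\tilde\rho)=\dim(\mathfrak l\psi)$. Hence $R\le\dim(\mathfrak l\psi)$.

Conversely, choose a depth and a point at which the rank is $R$. The rank is constant nearby, so a small neighborhood maps onto an $R$-dimensional manifold $X$. Append $t+1$ layers with zero angles. The rank cannot increase, so for every $\rho\in X$ and every generator $H_m$ of the last layer,
$$\sum_r(1-p)^{-rt}\,\mathcal H_{m,r}(\rho)\in T_\rho X.$$
For each generator, $t$ ranges over an infinite arithmetic progression. Inverting a Vandermonde matrix shows that every vector field $\mathcal H_{m,r}$ is tangent to $X$. Brackets of tangent fields are tangent, so $R\ge\dim(\mathfrak l\rho)=\dim(\mathfrak l\psi)$.

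For the lower bound, note that $\mathfrak l$ is an ideal of $\mathfrak l+\mathbb R\mathcal W$ and contains $\operatorname{ad}\mathfrak g$. So $\mathcal U^{-1}\mathcal W\,\mathcal U-\mathcal W\in\mathfrak l$ whenever $\mathcal U=U\cdot U^\dagger$ with $U\in e^{\mathfrak g}$. Also,
$$\mathcal W(\rho)=\tfrac{3n}4\rho-\tfrac14\sum_PP\rho P,$$
where $P$ runs over the $3n$ single-qubit Pauli operators. Therefore all the positive operators
$$\omega_U=\sum_PU^\dagger PU\,\psi\,U^\dagger PU$$
lie in $\mathfrak l\psi+\operatorname{span}\{\psi,\mathcal W\psi\}$, which has dimension at most $R+2$.

Choose a basis of their span from among the $\omega_U$ themselves. Each has rank at most $3n$, so the vectors $U^\dagger PU|\psi\rangle$ span at most $3n(R+2)$ dimensions.

For the matchgate QNN, the conjugates of $X_1,\dots,X_n$ include every string of odd degree, up to sign. These strings span all operators that reverse the parity $Z^{\otimes n}$. Applied to $|\psi\rangle$, they span at least one full parity sector, of dimension $2^{n-1}$. Hence $3n(R+2)\ge2^{n-1}$. ∎
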